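# Partitioning for Parallel Matrix-Matrix Multiplication with Unrestricted Local Computation: The Communication-Optimal Solution for Two Processors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal partition shapes for matrix-matrix multiplication on heterogeneous processors have so far been found by fixing the algorithm and varying the shape. This paper lets both vary. Only the share of the data held by each processor is prescribed. Local computation is unrestricted and need not be balanced. The results cover deterministic algorithms with piecewise continuous real messages, and all bounded-error randomized algorithms over finite fields with at least $18N^2$ elements.

Suppose that two processors hold three identically partitioned $N\times N$ matrices in shares $s\le 1/2$ and $1-s$. We prove that the minimum volume of communication is, up to $o(N^2)$,
$$\min(3s-2s^2,\;6t-9t^2)\,N^2,\qquad t=1-\sqrt{1-s}.$$
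A rectangular shape is optimal when the ratio of the shares is at least $2/\sqrt3$, and a non-rectangular shape is optimal below that ratio. For equal shares the constant is $6\sqrt2-15/2\approx0.985$. If the inputs may be bisected in any way and the outputs placed anywhere, the constant is $3/4$. In these models this determines the best-partition communication complexity of matrix multiplication to leading order. Finally, for identically partitioned matrices on any tree of processors, one algorithm is asymptotically within $1.5\%$ of the minimum on all links simultaneously.

*Keywords*—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Communication Complexity

## I. INTRODUCTION

The communication needed for parallel Matrix-Matrix Multiplication (MMM) depends on where the elements are placed and on what the processors send each other. Research on heterogeneous platforms has concentrated on placement. Rectangular partitions were studied in [2], and the non-rectangular Square-Corner in [3]. DeFlumere, Lastovetsky and Becker [1] then asked for the global optimum. Using an operation called *push*, they showed that for two processors the best shape is the Straight-Line or the Square-Corner. With serial communication and a smaller share $s$, the optimal volume is $\min(1,2\sqrt s)N^2$. Later work treats three processors, and gives approximation algorithms for partitioning the square or the cube among many [4], [5], [6].

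In [1] the algorithm is fixed: the owner of an element of $C$ collects a row of $A$ and a column of $B$. The lower bounds of [7], [8] allow any distribution of the $N^3$ classical products, and those of [9] also cover Strassen's algorithm. None of these results bounds the communication of matrix multiplication itself, since a processor could send other functions of its data.

Unrestricted algorithms are the subject of communication complexity. Abelson [10] bounded their cost by the rank of a matrix of mixed second derivatives. That bound, like the recent work [11], [12], concerns a given split of the input. The VLSI literature [13], [14] shows that order $N^2$ is necessary for MMM even under the best balanced split. To our knowledge, neither the leading constant nor an optimal partition has been determined.

This paper solves the problem for two processors and square matrices, over the reals and over large finite fields. It makes three contributions.

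1. For identically partitioned matrices, the setting of [1], we find the optimum over all shapes and all algorithms, for every share. The same two shapes appear, with their roles reversed. The Straight-Line is optimal for unequal processors, and the Square-Corner for nearly equal ones. Two equal processors can exchange fewer than $N^2$ words.
2. For freely partitioned inputs and freely placed outputs, we show that the optimum is $(2s-s^2)N^2$.
3. For identically partitioned matrices on a tree of processors, we give an algorithm that is asymptotically optimal on every link whose lighter side has share at most $2\sqrt3-3\approx0.464$. On the other links it is within $1.5\%$.

The objective throughout is the total volume of communication. The lower bounds hold however the arithmetic is distributed. The matching two-processor algorithms use $O(N^3)$ operations, but do not divide them in proportion to the shares. There is therefore no conflict with [1].

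The main technique is an algebraic form of the push. Counting clean rows and columns says little about an unrestricted algorithm, so we follow Abelson and use a Hessian rank. We realize the push as a limit of changes of basis, and in such a limit the rank cannot rise. This kind of degeneration comes from algebraic shifting [15], [16]. The new points are that it can be applied to both processors at once, that it yields an explicit geometric bound, and that this bound can be minimized exactly.

Section II gives the model. Section III proves a lower bound for every partition. Sections IV and V find the optimal partitions, Section VI treats more processors, and Section VII concludes.

## II. THEORETICAL FRAMEWORK

### A. Mathematical Model

We make the following assumptions.

1) $A$, $B$ and $C=AB$ are $N\times N$ matrices over a field $F$. A *partition* $\varphi=(S_A,S_B,S_C)$ lists the positions in each matrix that belong to Processor Q. The other positions belong to Processor P.

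2) Initially each element of $A$ and $B$ is known only to its owner. At the end each element of $C$ must be known to its owner.

3) Memory and local computation are unlimited. Each message and each output is a function of the processor's own input and the earlier messages. The earlier messages also determine who sends next.

A partition is *identical, of share $s$*, if $S_A=S_B=S_C$ has $sN^2$ elements. We take $s\le1/2$, so the ratio of the shares is $r=(1-s)/s\ge1$.

### B. MMM Computation

Two models of communication are considered.

*Real model.* Here $F=\mathbb R$. The algorithm is deterministic and sends real numbers, called words, and control bits. We require only that, on some nonempty open set of inputs, the control bits and the order of the messages are constant and every word depends continuously on the input. Every algorithm made of boundedly many arithmetic operations and comparisons qualifies. The *volume* is the worst-case number of words sent in both directions together.

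*Finite model.* Here $F$ has $q\ge18N^2$ elements. The algorithm sends bits and may use shared random coins. On every input, the whole output must be correct with probability at least $2/3$. The *volume* is the worst-case number of bits divided by $\log_2q$.

To state the results together, put $\eta=0$ in the real model and $\eta=\kappa N^2/\log_2q$ in the finite model, where $\kappa$ is a sufficiently large absolute constant. In both cases $\eta=o(N^2)$.

### C. Partition Metrics

Write $\bar i=N+1-i$. For a set $S$ of positions, $S^c$ is its complement, $S^T$ is its transpose, and $S^*=\{(\bar i,\bar k):(i,k)\in S\}$ is its rotation by a half turn.

To *push* $S$, slide its elements to the top of their columns, then sort the columns by decreasing length. If column $k$ contains $c_k$ elements of $S$, the result is
$$\operatorname{push}(S)=\bigl\{(i,l):\ l\le\#\{k:c_k\ge i\}\bigr\}.$$
This is a *staircase*, or Young diagram, with $|S|$ elements. The columns of $S^c$ have $N-c_k$ elements and sort in the opposite order, so
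$$\operatorname{push}(S^c)=\bigl(\operatorname{push}(S)^c\bigr)^*.\tag{1}$$

The first metric is geometric. Put
$$\lambda_1=\operatorname{push}(S_A),\qquad\lambda_2=\operatorname{push}(S_B),\qquad\lambda_3=\operatorname{push}(S_C)^T,$$
and, with $\triangle$ denoting symmetric difference,
$$d(\varphi)=\tfrac12\bigl(|\lambda_1\triangle\lambda_2^*|+|\lambda_2\triangle\lambda_3^*|+|\lambda_3\triangle\lambda_1^*|\bigr).\tag{2}$$

The second metric is algebraic. Let $K$ be the algebraic closure of $F$. For triples $X,u,v$ of $N\times N$ matrices over $K$, indexed modulo 3, define
$$H_X(u,v)=\sum_{m=1}^3\operatorname{tr}\bigl((u_mv_{m+1}+v_mu_{m+1})X_{m+2}\bigr).\tag{3}$$
This is the Hessian of $\operatorname{tr}(X_1X_2X_3)$. Let $U$ be the space of triples supported on $(S_A,S_B,S_C^T)$, and $V$ the space of triples supported on the complements. Set
$$\rho(\varphi)=\max_X\ \operatorname{rank}\bigl(H_X|_{U\times V}\bigr).$$

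## III. ARBITRARY PARTITIONS

**Theorem 3.1 (Arbitrary Partition):** In either model, every algorithm for a partition $\varphi$ has volume at least $d(\varphi)-\eta$.

All later lower bounds rest on this theorem. It follows from three component theorems. The first shows that $\rho\ge d$, and the other two show that the volume is at least $\rho-\eta$.

**Theorem 3.2 (Algebraic Push):** For every partition, $\rho(\varphi)\ge d(\varphi)$.

*Proof:* For invertible matrices $g_1,g_2,g_3$, let $g$ act on triples by $(gu)_m=g_mu_mg_{m+1}^{-1}$. Then $H_{gX}(gu,gv)=H_X(u,v)$. Hence every $H_X$ has rank at most $\rho(\varphi)$ on $gU\times gV$.

*Step 1: pushing.* Let $G$ be an $N\times N$ matrix over $K$ all of whose minors are nonzero, such as a Cauchy matrix. By Jacobi's complementary minor identity, $G^{-1}$ has the same property. For $\varepsilon\ne0$ take
$$g_m=D_mG,\qquad D_m=\operatorname{diag}(\varepsilon^{w_m},\varepsilon^{2w_m},\dots,\varepsilon^{Nw_m}),\qquad(w_1,w_2,w_3)=(N^2,N,1).$$

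Let $S$ be any set of positions, with column counts $c_k$, and let $(i,l)\in\operatorname{push}(S)$. For each $k$ with $c_k\ge i$, choose a column vector $a_k$ supported on the positions of $S$ in column $k$, such that the first $i$ entries of $Ga_k$ are $0,\dots,0,1$. This is possible because the $i\times i$ minors of $G$ are nonzero. There are at least $l$ such indices $k$. So there is also a row vector $z$ supported on them, such that the last $l$ entries of $zG^{-1}$ are $1,0,\dots,0$.

Let $Y$ have columns $z_ka_k$ for these $k$, and zero columns elsewhere. Then $Y$ is supported on $S$. The first $i-1$ rows of $GYG^{-1}$ vanish. Its row $i$ is $zG^{-1}$, whose last nonzero entry is a 1 in column $\bar l$.

In component $m$, the diagonal matrices multiply entry $(i',k')$ by $\varepsilon^{w_mi'-w_{m+1}k'}$. For $m=1,2$ we have $w_m=Nw_{m+1}$, so among the nonzero entries the least exponent occurs only at $(i,\bar l)$. After division by this power of $\varepsilon$, the matrix $g_mYg_{m+1}^{-1}$ is a polynomial in $\varepsilon$. Its value at $\varepsilon=0$ is the matrix unit $e_{i,\bar l}$.

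For $m=3$ the exponent is $i'-N^2k'$, so the column index dominates. We use the same construction with rows and columns exchanged, and with first and last exchanged. It gives $Y$ supported on $S^T$ such that the last $i-1$ columns of $GYG^{-1}$ vanish, and the first nonzero entry of column $\bar i$ is a 1 in row $l$. The value at $\varepsilon=0$ is then $e_{l,\bar i}$.

Apply this to $S_A,S_B,S_C$ and to their complements. Call $(m;i,k)$ a *cell*, and color it black if $(i,k)\in\lambda_m$ and white otherwise. By (1) we obtain:

- for each black cell $(m;i,k)$, a vector of $gU$ whose value at $\varepsilon=0$ is $e_{i,\bar k}$ in component $m$;
- for each white cell $(m;i,k)$, a vector of $gV$ whose value at $\varepsilon=0$ is $e_{\bar i,k}$ in component $m$.

The other two components of each vector are zero.

Take $X=(J,J,J)$, where $J=\sum_ie_{i,\bar i}$. Let $\Gamma(\varepsilon)$ be the matrix of $H_X$ on these two families of vectors. Its entries are polynomials in $\varepsilon$, and its rank is at most $\rho(\varphi)$ for all $\varepsilon\ne0$. Since $K$ is infinite, $\operatorname{rank}\Gamma(0)\le\rho(\varphi)$.

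*Step 2: counting.* Define a permutation of the cells by $T(m;i,k)=(m+1;k,\bar i)$. Consider a black cell $(m;i,k)$ and a white cell $(m';j,l)$. By (3), their entry in $\Gamma(0)$ is zero if $m'=m$. Otherwise it is
$$\operatorname{tr}(e_{i,\bar k}\,e_{\bar j,l}\,J)=\mathbf 1[(j,l)=(k,\bar i)]\qquad\text{if }m'=m+1,$$
$$\operatorname{tr}(e_{\bar j,l}\,e_{i,\bar k}\,J)=\mathbf 1[(j,l)=(\bar k,i)]\qquad\text{if }m'=m-1.$$
Thus $\Gamma(0)$ is the biadjacency matrix of the graph that joins each cell $c$ to $Tc$ when their colors differ.

Every component of this graph that has an edge contributes at least 1 to the rank. All degrees are at most two, so a component has at most two vertices of degree one. A cell $c$ has degree one exactly when $T^{-1}c$ and $Tc$ differ in color. Therefore
$$\operatorname{rank}\Gamma(0)\ \ge\ \tfrac12\,\#\{c:\ c\text{ and }T^2c\text{ differ in color}\}.$$
Since $T^2(m;i,k)=(m+2;\bar i,\bar k)$, the right side is $d(\varphi)$. ∎

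We now connect $\rho=\rho(\varphi)$ to communication. The idea is Abelson's [10]. A full proof is given because we need distributed outputs, messages that are only continuous, and randomization.

Assume $\rho>0$. Some $\rho\times\rho$ minor of $H_{(A,B,W)}|_{U\times V}$ is a nonzero polynomial. Expand it in the entries of $W$ and fix a nonzero coefficient $\Delta(A,B)$. This is a polynomial over $F$ of degree at most $\rho\le3N^2$. Call an input *regular* if $\Delta(A,B)\ne0$. At a regular input, some $W$ over $K$ gives rank $\rho$.

Write $x=(A_Q,B_Q)$ and $y=(A_P,B_P)$ for the two inputs, padded with zeros. Write $C_Q$ and $C_P$ for the two parts of the product. Then
$$C(x,y)=C(x,0)+C(0,y)+M(x,y),\qquad M(x,y)=A_QB_P+A_PB_Q,\tag{4}$$
and $M$ is bilinear. Call a product set $\mathcal X\times\mathcal Y$ of inputs *settled* if, on this set, $C_Q$ depends only on $x$ and $C_P$ depends only on $y$.

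**Theorem 3.3 (Settled Sets):** Every settled set satisfies a system of at most $3N^2$ equations over $F$, of degree at most two, whose Jacobian has rank at least $\rho$ at each regular point of the set.

*Proof:* Fix $(x_0,y_0)$ in the set. For every $(x,y)$ in the set,
$$M(x-x_0,y-y_0)=C(x,y)-C(x_0,y)-C(x,y_0)+C(x_0,y_0)=0.$$
So $M$ vanishes on $U_0\times V_0$, where $U_0$ and $V_0$ are the spans over $K$ of $\mathcal X-x_0$ and $\mathcal Y-y_0$. Take the system
$$x-x_0\in U_0,\quad C_P(x,y_0)=C_P(x_0,y_0),\qquad y-y_0\in V_0,\quad C_Q(x_0,y)=C_Q(x_0,y_0).$$
It has at most $2N^2$ linear equations and $N^2$ further equations of degree at most two.

Let $(x,y)$ be a point of the set, with full matrices $A,B$. For $(u_1,u_2)\in U_0$ we have $M((u_1,u_2),y-y_0)=0$. The derivative of $C(\cdot,y_0)$ at $x$ in this direction therefore equals that of $C(\cdot,y)$, which is $u_1B+Au_2$. The same holds with the processors exchanged. So the kernel of the Jacobian is $U_1\times V_1$, where
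$$U_1=\{(u_1,u_2)\in U_0:\ u_1B+Au_2\text{ is supported on }S_C\},$$
$$V_1=\{(v_1,v_2)\in V_0:\ v_1B+Av_2\text{ is supported on }S_C^c\}.$$
By (3),
$$H_{(A,B,W)}(u,v)=\operatorname{tr}\bigl((u_1v_2+v_1u_2)W\bigr)+\operatorname{tr}\bigl((u_1B+Au_2)v_3\bigr)+\operatorname{tr}\bigl((v_1B+Av_2)u_3\bigr).$$
Let $u\in U$ and $v\in V$ satisfy $(u_1,u_2)\in U_1$ and $(v_1,v_2)\in V_1$. The first term vanishes because $M$ does. The other two vanish because of the supports.

The form therefore vanishes on a pair of subspaces of $U$ and $V$ whose codimensions sum to the rank of the Jacobian. Its rank on $U\times V$ is at most that sum, for every $W$. At a regular point the sum is thus at least $\rho$. ∎

**Theorem 3.4 (Rank and Volume):** In either model, every algorithm has volume at least $\rho-\eta$.

*Proof:* Put $n=2N^2$. The inputs that produce a given transcript form a product set, because each message depends only on its sender's input and the earlier messages. On this set each processor's output depends only on its own input.

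*Real model.* Choose a closed axis-parallel cube of regular inputs inside the open set of Section II-B. On this cube, the $k$ words sent define a continuous map to $\mathbb R^k$, and its fibers are settled. By Theorem 3.3 and the implicit function theorem, each fiber lies locally in a manifold of dimension $n-\rho$. Its topological dimension is therefore at most $n-\rho$.

For a continuous map of a compact metric space into $\mathbb R^k$, the dimension of the space is at most $k$ plus the largest dimension of a fiber [17, Ch. VI]. Hence $n\le k+n-\rho$, and $k\ge\rho$.

*Finite model.* First, a settled set has at most $2^{8N^2}q^{n-\rho}$ regular points. At each such point some $\rho\times\rho$ minor of the Jacobian is nonzero. There are at most $2^{5N^2}$ choices of its equations and variables, and $q^{n-\rho}$ values of the other variables. For each choice, Bézout's theorem allows at most $2^\rho$ nonsingular solutions.

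Suppose the algorithm sends at most $L$ bits. Fix its coins so that it is correct on at least $2/3$ of the inputs. By the Schwartz–Zippel lemma, at most a fraction $3N^2/q\le1/6$ of the inputs are not regular. So at least $q^n/2$ inputs are *good*, meaning regular and correctly answered.

Transcript sets in which good inputs have density below $1/4$ contain at most $q^n/4$ good inputs in total. Hence some transcript set $\mathcal X\times\mathcal Y$ has a set $\mathcal G$ of good inputs with density $\delta\ge1/4$ and
$$|\mathcal G|\ge2^{-L}q^n/4.$$

We extract a settled set by dependent random choice, as is done for point-hyperplane incidences in [18]. Let $O_Q(x)$ and $O_P(y)$ be the outputs on $\mathcal X\times\mathcal Y$, padded with zeros. By (4), they are correct exactly when
$$\bigl(C(x,0)-O_Q(x)\bigr)+M(x,y)+\bigl(C(0,y)-O_P(y)\bigr)=0.$$
For fixed $x$, this is a homogeneous linear condition on the vector $\hat y=(1,\,y,\,C(0,y)-O_P(y))$, which has at most $D=3N^2+1$ coordinates.

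Draw $y_1,\dots,y_{2D}$ independently and uniformly from $\mathcal Y$, and put
$$\mathcal X'=\{x:(x,y_j)\in\mathcal G\text{ for all }j\},\qquad\mathcal Y'=\{y\in\mathcal Y:\hat y\in\operatorname{span}(\hat y_1,\dots,\hat y_{2D})\}.$$
The outputs are correct on all of $\mathcal X'\times\mathcal Y'$, so this set is settled.

Among any $2D+1$ vectors of $F^D$, at most $D$ lie outside the span of the others. If the vectors are independent and identically distributed, the last therefore lies in the span of the others with probability at least $1/2$. Let $p_x$ be the fraction of $y\in\mathcal Y$ with $(x,y)\in\mathcal G$, and apply this observation to the uniform distribution on those $y$. With Jensen's inequality it gives
$$\mathbb E\,|\mathcal G\cap(\mathcal X'\times\mathcal Y')|\ \ge\ \tfrac12|\mathcal Y|\sum_{x\in\mathcal X}p_x^{2D+1}\ \ge\ \tfrac12\,\delta^{2D}|\mathcal G|.$$
Comparing this with the bound on regular points, we get $2^{-L-4D-3}q^n\le2^{8N^2}q^{n-\rho}$. Hence $L\ge\rho\log_2q-O(N^2)$. ∎

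Theorems 3.2 and 3.4 together prove Theorem 3.1.

## IV. IDENTICALLY PARTITIONED MATRICES

Two shapes are needed. In the *Straight-Line*, Q owns the first $k$ rows. In the *Square-Corner*, P owns a corner square of side $N-k$, and Q owns the remaining border of width $k$. Unlike in [1], the square goes to the processor with the larger share.

For $0\le s\le1$ put
$$t(s)=1-\sqrt{1-s},\qquad\Phi(s)=\max\bigl(2s^2,\ 6t(s)^2\bigr).$$
A border of width $tN$ has share $s=2t-t^2$. The function $\Phi$ is increasing, and its second term is the larger exactly when $s>2\sqrt3-3$. For $s\le1/2$ define
$$f(s)=3s-\Phi(s)=\min(3s-2s^2,\ 6t-9t^2).$$

**Theorem 4.1 (Optimal Identical Partition):** In either model, every algorithm for every identical partition of share $s\le1/2$ has volume at least $f(s)N^2-\eta$. Volume $f(s)N^2+O(N)$ is attained by the Straight-Line when $r\ge2/\sqrt3$, and by the Square-Corner when $1\le r\le2/\sqrt3$. In both shapes, $O(N)$ elements may be reassigned to make the share exact.

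The ratio $r=2/\sqrt3$ corresponds to $s=2\sqrt3-3$. We give the algorithms first, and then minimize (2).

**Theorem 4.2 (Two Algorithms):** Let $k\le N/2$. Over any field, $3kN-2k^2$ words suffice for the Straight-Line, and $6kN-9k^2$ words suffice for the Square-Corner. Each algorithm also uses $O(N)$ control bits.

*Proof:* A $k$-dimensional subspace of $F^n$ is described by its reduced echelon basis. This takes $k(n-k)$ words, and $n$ bits for the pivot columns. Two operations follow, for $k\le n$.

(a) An $n\times n$ matrix of rank at most $k$ can be sent in $k(2n-k)$ words. Send a $k$-dimensional subspace containing its rows, and then the $k$ coordinates of each row.

(b) Suppose Q holds a $k\times n$ matrix $Y$ and P holds an $n\times n'$ matrix $Z$. Then Q can learn $YZ$ with $k(n-k)+kn'$ words. It sends a $k$-dimensional subspace containing the rows of $Y$, and P returns the product of each basis vector with $Z$.

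For the Straight-Line, Q sends its rows of $B$, which takes $kN$ words and lets P finish. Q still needs the product of the last $N-k$ columns of its part of $A$ with P's part of $B$. By (b) this costs $k(N-2k)+kN$.

For the Square-Corner, write the matrices in $2\times2$ block form, with P owning the blocks $A_{11},B_{11},C_{11}$ of side $N-k$. P needs only $A_{12}B_{21}$, which has rank at most $k$ and is sent by (a). Q needs only $A_{21}B_{11}$ and $A_{11}B_{12}$, which it obtains by (b) and its transpose. Each of the three transfers costs $k(2N-3k)$. ∎

For a real function $\omega$, let $\omega_+=\max(\omega,0)$ and $\omega_-=\max(-\omega,0)$. Let $I^+(\omega)$ and $I^-(\omega)$ be their integrals over the domain of $\omega$, or over one period if $\omega$ is periodic.

**Theorem 4.3 (Tents):** Let $\omega$ be 1-Lipschitz. Suppose it is defined on an interval of length $\ell$ and vanishes at both ends, or it has period $\ell$ and has a zero. Then
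$$\sqrt{I^+}+\sqrt{I^-}\le\ell/2,\qquad\sqrt{I^+}\ge\max\omega_+,\qquad\sqrt{I^-}\ge\max\omega_-.$$

*Proof:* The periodic case reduces to the other by cutting at a zero. A component of $\{\omega>0\}$ of length $l$ contributes at most $l^2/4$ to $I^+$. So $\sqrt{I^+}$ is at most half the measure of $\{\omega>0\}$. A point where $\omega=h>0$ forces a triangle of area $h^2$ under the graph. The same statements hold for $-\omega$. ∎

For a function on $[-\ell,\ell]$, define also
$$R(\omega)=\int_0^\ell\bigl(\omega(z)+\omega(-z)\bigr)_+\,dz.$$
The next theorem shows that $R$ can be added to the first inequality of Theorem 4.3 at no cost.

**Theorem 4.4 (Folded Tents):** Let $\omega$ be 1-Lipschitz on $[-\ell,\ell]$, with $\omega(\pm\ell)=0$ and $\omega(0)\le0$. Then
$$\sqrt{I^++R}+\sqrt{I^-}\le\ell.$$

*Proof:* The statement is invariant under scaling and under $z\mapsto-z$. Take $\ell=1$.

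*Case 1: $\omega(0)=0$.* Let $m_1^2$ and $m_2^2$ be the integrals of $\omega_-$ over $[0,1]$ and $[-1,0]$. We may assume $0\le m_1\le m_2$. Put $\mu=\sqrt{m_1^2+m_2^2}=\sqrt{I^-}$. By Theorem 4.3, $m_j\le1/2$, and the integrals of $\omega_+$ over the two halves are at most $(1/2-m_j)^2$.

Let $\tau(z)=\min(z,1-z)$. On $[0,1]$ we have $\omega(z)\le\tau(z)$ and $\tau(z)+\omega(-z)\ge0$. Hence
$$R\le\int_0^1\bigl(\tau(z)+\omega(-z)\bigr)dz\le\tfrac14+(\tfrac12-m_2)^2-m_2^2=\tfrac12-m_2.$$
It follows that $I^++R\le1-(m_1+2m_2)+\mu^2$. Moreover
$$(m_1+2m_2)^2-4\mu^2=m_1(4m_2-3m_1)\ge0.$$
So $I^++R\le(1-\mu)^2$. Since $\mu<1$, this is the claim.

*Case 2: $\omega(0)<0$.* Let $z_0\in(0,1]$ be the least positive zero of $\omega(z)+\omega(-z)$. This sum is negative on $[0,z_0)$. We may assume that $\omega(z_0)=h\ge0$ and $\omega(-z_0)=-h$.

Cut the graph at $\pm z_0$ and form two 1-Lipschitz functions.

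- The function $\omega_1$ joins the two outer pieces by a segment of slope 1. That is, $\omega_1(z)=z$ for $|z|\le h$, and $\omega_1(\pm(h+z))=\omega(\pm(z_0+z))$ for $0\le z\le1-z_0$.
- The function $\omega_2$ consists of the middle piece followed by a segment of slope $-1$ from $h$ to $-h$. It is extended with period $2(z_0+h)$.

Each added segment contributes $h^2/2$ to both $I^+$ and $I^-$. The choice of $z_0$ gives $R(\omega_1)=R(\omega)$. Put
$$\xi_1=\sqrt{I^+(\omega_1)+R(\omega_1)},\qquad\xi_2=\sqrt{I^+(\omega_2)},\qquad\mu_j=\sqrt{I^-(\omega_j)}.$$
Both functions take the values $\pm h$, so all four numbers are at least $h$ by Theorem 4.3. Since $(\xi_1-h)(\xi_2-h)\ge0$,
$$I^+(\omega)+R(\omega)=\xi_1^2+\xi_2^2-h^2\le(\xi_1+\xi_2-h)^2.$$
In the same way, $I^-(\omega)\le(\mu_1+\mu_2-h)^2$.

Case 1 gives $\xi_1+\mu_1\le1-z_0+h$, which also holds if the domain of $\omega_1$ is a single point. Theorem 4.3 gives $\xi_2+\mu_2\le z_0+h$. The sum of the two square roots is therefore at most $(1+2h)-2h=1$. ∎

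*Proof of Theorem 4.1:* For the upper bound, use Theorem 4.2 with $k=\lfloor sN\rfloor$ or $k=\lfloor tN\rfloor$. Give Q the $O(N)$ further positions needed to reach its share. P acts as their owner during the algorithm, at a cost of three words per position.

For the lower bound, we have $\lambda_1=\lambda_2=\lambda$ and $\lambda_3=\lambda^T$ for a single staircase $\lambda$. Scale the matrix to the unit square, with row coordinate $x$ and column coordinate $y$. Put $z=y-x$ and $h=x+y-1$, so that $dx\,dy=dz\,dh/2$ and the square becomes $|z|+|h|\le1$.

The boundary of $\lambda$ is the graph of a 1-Lipschitz function $\omega$ on $[-1,1]$ with $\omega(\pm1)=0$. Within the square,
$$\lambda=\{h<\omega(z)\},\qquad\lambda^*=\{h>-\omega(-z)\},\qquad(\lambda^T)^*=\{h>-\omega(z)\}.$$
The areas of $\lambda\cap\lambda^*$ and $\lambda\cap(\lambda^T)^*$ are therefore $R$ and $I^+$. From the area of $\lambda$ and from (2),
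$$I^+-I^-=2s-1,\qquad d(\varphi)=(3s-2I^+-R)N^2.\tag{5}$$
By Theorem 3.1 it remains to prove
$$2I^++R\le\Phi(s).\tag{6}$$

Suppose first that $\omega(0)\le0$. In this case we prove (6) for every $s\in[0,1]$. Let $\sigma=\sqrt{I^++R}$. Theorem 4.4 gives $\sigma\le1$ and $I^-\le(1-\sigma)^2$. By (5), the latter inequality says that
$$s_0:=\sigma-R/2\le s.$$
Since $0\le R\le I^+$, we have $R\le\sigma^2/2$. Thus $0\le\sigma-\sigma^2/4\le s_0\le\sigma$, which gives $s_0\le\sigma\le2t(s_0)$. Now
$$2I^++R=2\sigma^2-2\sigma+2s_0.$$
For fixed $s_0$ this is convex in $\sigma$. Its values at $\sigma=s_0$ and $\sigma=2t(s_0)$ are $2s_0^2$ and $6t(s_0)^2$. So it is at most $\Phi(s_0)\le\Phi(s)$.

Suppose now that $\omega(0)>0$ and $s\le1/2$. The staircase contains the center of the square, so $s\ge1/4$. Apply the first case to $-\omega$, which has share $1-s$. Passing from $\omega$ to $-\omega$ increases both $I^+$ and $R$ by $1-2s$. Since $1-s>2\sqrt3-3$,
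$$2I^++R\le6(1-\sqrt s)^2-3(1-2s)=3(2\sqrt s-1)^2.$$
The function $2\sqrt s+\sqrt{2(1-s)}$ increases on $[1/4,1/2]$, and equals $1+\sqrt2$ at $s=1/2$. Hence $0\le2\sqrt s-1\le\sqrt2\,t(s)$, and (6) follows. ∎

For equal shares, Theorem 4.1 gives $f(1/2)=6\sqrt2-15/2$.

## V. FREELY PARTITIONED MATRICES

We now allow the three matrices to be partitioned differently.

**Theorem 5.1 (Three Shares):** Suppose Q owns arbitrary sets containing fractions $a,b,c$ of the elements of $A,B,C$. In either model, every algorithm has volume at least
$$(a+b+c-ab-bc-ca)N^2-\eta.$$

*Proof:* Let $\lambda$ and $\mu$ be staircases. The row lengths $l_i$ of $\lambda$ are nonincreasing, and the row lengths $l_i'$ of $\mu^*$ are nondecreasing. In row $i$ the two sets share $(l_i+l_i'-N)_+\le l_il_i'/N$ positions. Chebyshev's sum inequality gives
$$|\lambda\cap\mu^*|\le|\lambda||\mu|/N^2,$$
which is a special case of Harris's inequality [19]. Thus $|\lambda_1\triangle\lambda_2^*|\ge(a+b-2ab)N^2$, and likewise for the other two terms of (2). Now apply Theorem 3.1. ∎

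**Theorem 5.2 (Best Partition):** Require only that Q own a fraction $s\le1/2$ of the $2N^2$ input elements. In either model, the minimum volume over all such partitions, all placements of the output and all algorithms lies between
$$(2s-s^2)N^2-\eta\qquad\text{and}\qquad(2s-s^2)N^2+O(N).$$
For a bisection of the inputs it is $(3/4+o(1))N^2$.

*Proof:* We have $a+b=2s$, so the coefficient in Theorem 5.1 is $2s-ab+c(1-2s)\ge2s-s^2$.

For the upper bound, let $k=\lfloor sN\rfloor$. Give Q the first $k$ columns of $A$ and the first $k$ rows of $B$, and give all of $C$ to P. The product of Q's two blocks has rank at most $k$. Operation (a) in the proof of Theorem 4.2 sends it in $k(2N-k)$ words. The $O(N)$ further elements needed to complete Q's share are sent directly. ∎

## VI. THREE AND MORE PROCESSORS

Let any number of processors occupy the nodes of a tree and communicate along its links. A host with several accelerators is an example. Processor $v$ owns a share $s_v$ of the identically partitioned matrices, and we assume that each $s_vN$ is an integer. Removing a link $e$ splits the tree in two. Let $s_e\le1/2$ be the total share of the lighter side. Volumes are defined as before, separately for each link.

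**Theorem 6.1 (Trees):** In either model, for every identical partition and every algorithm, each link $e$ carries volume at least $f(s_e)N^2-\eta$. For the partition into horizontal strips, a single algorithm sends $(3s_e-2s_e^2)N^2$ words and at most $N$ control bits over every link $e$.

Up to the terms $\eta$ and $O(N)$, this algorithm is optimal on every link with $s_e\le2\sqrt3-3$, and is within a factor $1.015$ of optimal on every other link.

*Proof:* Merging the processors on each side of $e$ gives a two-processor algorithm. The lower bound therefore follows from Theorem 4.1.

For the algorithm, root the tree at a weighted centroid, so that the subtree of every other node has share at most $1/2$. For such a node $v$, let $\mathcal T_v$ be the set of row indices owned in its subtree, and let $k=|\mathcal T_v|\le N/2$.

Working upward from the leaves, $v$ sends its parent:

- the rows of $B$ indexed by $\mathcal T_v$, in $kN$ words;
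- a $k$-dimensional subspace $\mathcal L_v\subseteq F^{\mathcal T_v^c}$ containing the rows of $A[\mathcal T_v,\mathcal T_v^c]$, in $k(N-2k)$ words.

To form $\mathcal L_v$, it restricts its children's subspaces and its own rows of $A$ to the coordinates in $\mathcal T_v^c$. Their span has dimension at most $k$, and is enlarged to dimension $k$ if necessary.

Working downward, the parent sends $v$ the product of each basis vector of $\mathcal L_v$ with the rows of $B$ indexed by $\mathcal T_v^c$. This takes $kN$ words. The root can do so because it knows all of $B$. After receiving these words, $v$ can compute $aB$ for every row vector $a$ whose restriction to $\mathcal T_v^c$ lies in $\mathcal L_v$. Such vectors include its own rows of $A$, and its children's basis vectors extended by zeros. So $v$ can compute its own output and answer its children.

The link above $v$ carries $3kN-2k^2$ words, where $k=s_eN$. This equals $f(s_e)N^2$ when $s_e\le2\sqrt3-3$. For larger $s=s_e$, the ratio of the two bounds is
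$$\frac{3s-2s^2}{6t-9t^2}=1+\frac{2t(4t-1-t^2)}{6-9t}.$$
This increases on $2-\sqrt3\le t\le1-1/\sqrt2$. Its maximum is $1/f(1/2)<1.015$. ∎

The algorithm does not depend on the speeds of the links. The same guarantee therefore holds for the total serial communication time, ignoring latency, whatever their bandwidths.

## VII. CONCLUSIONS AND FUTURE WORK

For two processors and square matrices, over the reals and over large finite fields, we have found the minimum communication of MMM to leading order when both the partition and the algorithm may be chosen. For identical partitions the minimum is $f(s)N^2$, and the optimal shape changes from Square-Corner to Straight-Line at the ratio $2/\sqrt3$. When only the share of the inputs is prescribed, the minimum is $(2s-s^2)N^2$. The results for identical partitions extend link by link to trees, with a gap of at most $1.5\%$.

Three questions remain open.

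The first concerns matrices that have the same share but different shapes. For $s=1/2$, use the Straight-Line for $A$ and $C$ and the Square-Corner for $B$. If Q sends its part of $B$ and applies operation (b) once, the volume is $(1/\sqrt2+1/4)N^2+O(N)\approx0.957N^2$. So Theorem 4.1 does need identical shapes. Theorem 5.1 gives a lower bound of $0.75N^2$ for this case, and we have not closed the gap.

The second is whether the same constants hold over a fixed small field, where our error term is as large as the main term.

The third is the trade-off between communication and balanced arithmetic. The partitions of [1] divide the classical work exactly, while the algorithms given here minimize communication. The best execution time between these two extremes is not known.
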